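# Worst-Case Hardness of Identifying Jump Linear Models with One Missing Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computational limits of identifying a deterministic jump linear model are studied. With K submodels and p inputs, the spectral clustering on subspace (SCS) algorithm of Li, Dong, Ji and Tong is exact on noiseless data under an excitation condition and a rank condition that requires Kp sensors. It is shown that with Kp − 1 sensors no polynomial-time algorithm keeps this guarantee unless NP = RP, even for two submodels that the data determine uniquely. More generally, for fixed K ≥ 2, rank deficiency r and input redundancy κ, randomized polynomial-time identification is possible if and only if κ > r, again unless NP = RP. Under Gaussian noise, a family of models satisfying the rank condition is constructed on which exhaustive search labels every sample correctly, with high probability, at a constant signal-to-noise ratio (SNR). Under the randomized exponential time hypothesis, every subexponential-time estimator needs an SNR of order at least 1/s² on this family, where s is the smallest singular value of the extended parameter matrix.

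## I. Introduction

We ask how many sensors are needed to identify a jump linear model (JLM) efficiently. A JLM switches at unknown times among K linear maps Θ₁, …, Θ_K, each with p inputs and N_y outputs. The maps are to be recovered from one record of N input-output samples.

Li, Dong, Ji and Tong [1] solve the noiseless problem with a singular value decomposition followed by spectral clustering. They point out two limitations. The first is a rank condition, which forces the number of sensors p + N_y to be at least Kp. The second is a breakdown threshold in SNR, which they do not characterize.

The rank condition is not needed for identifiability, so one might expect a better algorithm to remove both limitations. We show that, in the worst case and under standard complexity assumptions, no efficient algorithm removes either. We also determine how much extra input excitation compensates for each missing sensor.

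### A. Related Work

The similarity matrix of [1] is the entrywise absolute value of the shape interaction matrix of Costeira and Kanade [2]. Its block structure relies on the submodel subspaces being linearly independent.

The closest hardness results are those of Lauer [3] and of Yi, Caramanis and Sanghavi [4], who prove that noiseless regression with two modes is NP-hard. Their instances have one output, so they miss the rank condition by p − 1 sensors. They leave open what happens when the shortfall is bounded. Hardt and Moitra [5] give a computational threshold for the different problem of finding one subspace among outliers. Excitation conditions for identifiability appear in [6]–[8]. The algebraic method of [6] is polynomial for fixed K, but it requires the data to determine their vanishing polynomials, which is much more than [1] assumes.

We borrow three ideas from combinatorial optimization. Bérczi and Schwarcz [9] proved that splitting prescribed groups of vectors into two bases is NP-complete. Our reduction hides a problem of this kind behind one shared input. Minimizing a rank function with some elements fixed on each side is the classical way to find matroid separations [10], and our redundancy is a multiway form of vertical matroid connectivity. Random sampling combined with submodular minimization, and oracle lower bounds based on a hidden random set, follow Svitkina and Fleischer [11].

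### B. Summary of results, contributions, and organization

The results use two integers. The *deficiency* r is the amount by which the rank condition fails. The *redundancy* κ measures how far the inputs of a submodel are from splitting into independent groups. The guarantee of [1] is the case r = 0, κ = 1.

Theorem 1 shows that noiseless identification is hard at κ = r, for every fixed r ≥ 0 and K ≥ 2. The case r = κ = 1 keeps the excitation condition of [1] and removes one sensor. To our knowledge, this is the first hardness result at bounded deficiency under that condition.

Theorem 2 shows that the boundary is exact. For r < κ ≤ p/2, a randomized algorithm finds K and all submodels from noiseless data in expected time 2^{O(r²/κ)} times a polynomial. The order of this exponent is optimal among algorithms that use only ranks of sets of samples.

Theorem 3 treats noise. It gives models satisfying the assumptions of [1] on which the statistical SNR threshold is bounded. Under the randomized exponential time hypothesis (ETH), every efficient estimator has a threshold of order at least 1/s² on them. SCS attains this dependence on s, up to a factor of order p².

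Section II states the assumptions and Section III gives the hard instances. Sections IV and V develop the algorithm. Section VI treats noise, Section VII gives examples, and Section VIII concludes. The longer proofs are in the Appendix.

| Symbol | Meaning |
|---|---|
| N, K | numbers of samples and submodels |
| p, N_y | numbers of inputs and outputs (p is N_d in [1]) |
| D_i | p × N_i input matrix of submodel i |
| L_i | graph {(d, Θ_i d)} of submodel i |
| L_I | sum of the L_i over i ∈ I |
| ⟨S⟩ | span of the samples indexed by S |
| ‖·‖, ‖·‖_F | Euclidean or spectral norm, Frobenius norm |
| c, C | positive constants, which may change between uses |

## II. Problem Formulation and Assumptions

If submodel i is active at time n, we observe

$$x_n=d_n+e_n,\qquad y_n=\Theta_i d_n+w_n .$$

The inputs and the switching sequence are deterministic and unknown. Let Z have columns z_n = (x_n, y_n). Then

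$$Z=A(\Theta)DP+E,\qquad A(\Theta)=\begin{bmatrix}I&\cdots&I\\ \Theta_1&\cdots&\Theta_K\end{bmatrix},$$

where D = diag(D₁, …, D_K), P is a permutation matrix and E is the noise. Until Section VI, E = 0 and Z is rational. A set of matrices *fits* the record if every sample lies on one of their graphs.

The *excess* of a list of subspaces is

$$\operatorname{ex}(U_1,\dots,U_k)=\sum_j\dim U_j-\dim\sum_j U_j .$$

This is the dimension of the kernel of (u₁, …, u_k) ↦ Σu_j, so it cannot increase when the subspaces shrink. The *deficiency* of a JLM is

$$\operatorname{ex}(L_1,\dots,L_K)=Kp-\operatorname{rank}A(\Theta).$$

The *redundancy* of D_i is the least excess of a list of proper subspaces of ℝ^p whose union contains the columns of D_i. It is infinite if no such list exists.

The class 𝒞(K, r, κ) consists of the models satisfying the following assumptions.

- **B1.** The Θ_i are distinct. Each D_i has full row rank and no zero column.
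- **B2.** The deficiency is at most r. The rank condition A4 of [1] is r = 0.
- **B3.** Each D_i has redundancy at least κ.
- **B4.** No other set of at most K matrices fits the record. This ensures that hardness is not caused by ambiguity. It is automatic when κ > r (Section IV).

Two special cases explain B3. First, the *input graph* of [1] has weight matrix |Λ_i|, where Λ_i = D_iᵀ(D_iD_iᵀ)⁻¹D_i. The projector Λ_i is block diagonal along a split of the columns exactly when the ranks of the two parts add up to p. Hence redundancy at least 1 means that the input graph is connected, which is the condition of [1, Corollary 2].

Second, suppose p ≥ 2 and every p columns of D_i are independent. A proper subspace U then contains at most dim U columns, so the redundancy is N_i − p.

An algorithm *identifies* a model if, given Z, it returns {Θ₁, …, Θ_K} with probability at least 2/3. By ETH we always mean the randomized version: for some δ > 0, no bounded-error algorithm decides 3-SAT on n variables in time O(2^{δn}).

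## III. A Hard Subspace Structure

### A. A sketch of ideas

Let b₁, …, b₄ be the columns of

$$H=\begin{bmatrix}1&0&1&1\\0&1&1&-1\\1&1&-1&0\\1&-1&0&-1\end{bmatrix},\qquad H^{\mathsf T}H=3I .$$

Read the top two rows as inputs and the bottom two as outputs. Any two columns have independent inputs, so they span the graph of a linear map. Any three have a nonzero combination with zero input, so no graph contains them. Two submodels must therefore take two columns each, which is a Boolean constraint.

To link several such constraints, we place many samples in the span of columns that should have the same label. This alone would leave the input graphs disconnected. We therefore add one input that affects no output and is present in every sample. It connects both input graphs, raises the deficiency to one, and carries no information about the labels.

### B. The construction

A *formula* is a list of m clauses, each a 4-tuple of variables with repetition allowed. Every variable occupies between one and five positions. A *solution* is a map g from the variables to {1, 2} that gives every clause two positions of each value. A formula is *uniquely solvable* if it has exactly one solution up to exchanging 1 and 2.

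Give every clause two input and two output coordinates of its own. To its four positions attach the four columns of H, placed in these coordinates. Call these the *position vectors*. Add r shared input coordinates, with unit vectors t₁, …, t_r. Then

$$p=2m+r,\qquad N_y=2m,\qquad p+N_y=2p-r .$$

The position vectors and the shared vectors form an orthogonal basis of the observation space.

For a variable v with position vectors b₁, …, b_h, put

$$(u_0,\dots,u_{h+r-1})=(t_1,\dots,t_r,b_1,\dots,b_h),$$

and let B_v be their span. With q = 2r + 10, the variable contributes the q samples

$$z_{v,j}=u_0+\sum_{a=1}^{h+r-1}\phi_a(j)\,u_a,\qquad \phi_a(j)=j^a-\frac1q\sum_{l=1}^q l^a,\qquad 1\le j\le q. \tag{1}$$

The coefficient matrix is row equivalent to a Vandermonde matrix, so any h + r of these samples form a basis of B_v. The record can be written down without knowing a solution.

**Theorem 1.** *Fix K ≥ 2 and r ≥ 0. Consider the models in 𝒞(K, r, r) with exactly Kp − r sensors and N ≤ C_{K,r} p samples, for a suitable constant C_{K,r}.*

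1. *Unless NP = RP, no randomized polynomial-time algorithm identifies all of them.*
2. *Under ETH, there is c > 0 such that no algorithm identifies all of them in time O(2^{cp}).*

*Proof:* See Appendix A.

*Remark 1.* For K = 2 and r = 1, the hard instances are not close to violating the excitation condition of [1]. Appendix D shows that the normalized Laplacians of both input graphs have spectral gap at least 1/10, and that ‖Θ_i‖ ≤ 3.

*Remark 2.* The case r = 0 shows that the connectivity condition of [1] cannot be replaced by identifiability alone, even when the rank condition holds.

## IV. Data Association via Rank Tests

In this section and the next, assume B1–B3 with κ > r.

### A. Covers of small excess

**Lemma 1.** *If subspaces U₁, …, U_k cover the samples and have excess less than κ, then each L_i lies in some U_j.*

*Proof:* The spaces U_j ∩ L_i cover the samples of submodel i and have excess less than κ. Projection onto the inputs identifies L_i with ℝ^p. By B3, these spaces cannot all be proper. ∎

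Suppose at most K matrices fit the record. Their graphs span a space of dimension at least Kp − r, so their excess is at most r. By Lemma 1 they include every L_i. Thus B4 holds.

### B. Separating groups of submodels

Assume also that r < p. For a subspace U, define

$$U^*=\operatorname{span}\{z_n: z_n\notin U\}.$$

**Lemma 2.** *If U and U′ cover the samples and dim(U ∩ U′) < κ, then*

$$U^*=L_J,\qquad J=\{i: L_i\not\subseteq U\}.$$

*Proof:* A sample outside U comes from a submodel in J, so $U^*\subseteq L_J$. The spaces $U$ and $U^*$ cover the samples, and $U^*\subseteq U'$, so their excess is less than κ. Lemma 1 gives $L_i\subseteq U^*$ for all i ∈ J. ∎

For any set I of submodels, dim(L_I ∩ L_{I^c}) ≤ r < p. Lemma 2 therefore gives

$$L_I^*=L_{I^c},\qquad L_{I\cap J}=(L_I^*+L_J^*)^*,\qquad L_{I\setminus J}=(L_I^*+L_J)^* . \tag{2}$$

So groups of submodels can be complemented and intersected without knowing any labels.

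To find pairs U, U′ we use the function

$$\lambda(S)=\dim(\langle S\rangle\cap\langle S^c\rangle)=\dim\langle S\rangle+\dim\langle S^c\rangle-\operatorname{rank}Z .$$

Moving one sample into or out of S changes λ by at most one. Since λ is submodular, it can be minimized in polynomial time with prescribed samples inside and outside S [12].

## V. The Splitting Algorithm

**Algorithm 1.** The input is Z, r and κ. Set k = κ if κ ≥ 4(r + 2), and k = r + 1 otherwise. Start with a list containing the column space of Z. While the list contains a space M of dimension greater than p:

1. Choose a basis ℬ of M among the samples outside $M^*$.
2. Draw k disjoint ordered pairs (n_j, n′_j) from ℬ uniformly at random.
3. Minimize λ(S) subject to n_j ∈ S and n′_j ∉ S for all j. If the minimum is at least k, return to step 2.
4. For a minimizer S, put $Q=\langle S\rangle^*$. Replace M by $(M^*+Q^*)^*$ and $(M^*+Q)^*$.

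Return the matrices whose graphs are the spaces in the list.

**Theorem 2.** *Let 0 ≤ r < κ ≤ p/2. On every model in 𝒞(K, r, κ), Algorithm 1 returns {Θ₁, …, Θ_K} without being given K. Its expected running time is 2^{O(r²/κ)} times a fixed polynomial in the size of Z.*

*Proof:* See Appendix B.

**Corollary 1.** *Assume NP ≠ RP, and fix K ≥ 2 and r, κ ≥ 0. The class 𝒞(K, r, κ) can be identified in randomized polynomial time if and only if κ > r.*

*Proof:* If κ ≤ r, the class contains 𝒞(K, r, r), and Theorem 1 applies. If κ > r and p ≥ 2κ, stop Algorithm 1 after three times the bound of Theorem 2. If κ > r and p < 2κ, try all K-tuples of sets of p samples. There are polynomially many. ∎

Until its last line, Algorithm 1 needs only the ranks of sets of samples. Among such algorithms its exponent has the best possible order.

**Proposition 1.** *Let 1 ≤ r < κ ≤ p/2. Suppose an algorithm accesses Z only through queries S ↦ dim⟨S⟩. Suppose it finds the partition of the samples with probability at least 2/3 on every model in 𝒞(2, r, κ) with p inputs and no sample in L₁ ∩ L₂. Then it makes at least ¼ exp(r²/(6κ)) queries in the worst case.*

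*Proof:* See Appendix C.

## VI. Performance Analysis

We now restore the missing sensor with a weak gain s ∈ [0, 1] and add noise.

### A. A family satisfying the rank condition

Take the construction of Section III with r = 1, for a uniquely solvable formula with m ≥ 5 and solution g. Add one output coordinate with unit vector e, so that N_y = p. In the samples (1) of each variable with g(v) = i, replace u₀ = t₁ by

$$t^{(i)}=\tau\,\big(t_1+(-1)^i s\,e\big),\qquad \tau=1/\lceil\sqrt N\rceil .$$

Let ℱ_s be the resulting family of models with two submodels. Appendix D verifies the following properties, with absolute constants.

- **F1.** N₁ and N₂ lie in [cp, Cp]. The singular values of D₁ and D₂ lie in [c, C], and ‖Θ_i‖ ≤ 3.
- **F2.** One singular value of A(Θ) equals √2·s. The others lie in [c, C].
- **F3.** Each input graph has degrees in [1/2, 5] and normalized spectral gap at least 1/10.

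For s > 0, the rank and excitation conditions of [1] therefore hold.

Let the entries of E be independent 𝒩(0, σ²). By F1, the ratio of signal energy to expected noise energy is within constant factors of

$$\rho=1/(p\sigma^2),$$

which we take as the SNR. The loss is

$$\ell=\min_{\pi}\frac1p\sum_{i=1}^2\|\hat\Theta_i-\Theta_{\pi(i)}\|_F^2 ,$$

where π ranges over the two orderings. The estimator that always returns zero has ℓ ≤ 18.

### B. The breakdown threshold

In statements about running time, observations are rounded to polynomially many bits, and s and σ > 0 are rational numbers computable from p in time polynomial in p.

**Theorem 3.** *There are absolute constants c₀, C₀ > 0 for which the following hold.*

1. *If ρ ≥ C₀, then for every s ∈ [0, 1] and every model in ℱ_s, an exhaustive-search estimator labels all samples correctly and has ℓ ≤ C₀/ρ, with probability at least 1 − e^{−p}.*
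2. *Assume ETH. If s²ρ ≤ c₀, then no estimator running in time O(2^{c₀p}) achieves Pr(ℓ ≤ c₀) ≥ 1/2 on all sufficiently large models in ℱ_s.*
3. *If s²ρ ≥ C₀p², then on every model in ℱ_s, SCS with its 2-means step solved exactly labels all samples correctly with probability at least 1 − e^{−p}.*

*Proof:* See Appendix D.

*Remark 3.* On the event in part 1, total least squares on the recovered labels equals the clairvoyant estimator, which is told the labels. So for C₀ ≤ ρ ≤ c₀/s², clairvoyant performance is statistically attainable. Under ETH, efficient estimators in this range beat the zero estimator by at most a constant factor in the worst case.

## VII. Examples

### A. Inputs in general position

Suppose each submodel receives at least 3p/2 inputs in general position, with p ≥ 2. Then B3 holds with κ = ⌊p/2⌋. For any number of submodels, Theorem 2 gives exact noiseless identification in expected polynomial time whenever r < κ and r = O(√(p log N)). With such inputs, a growing number of sensors can be removed. Under the excitation condition of [1] alone, not even one can be, unless NP = RP.

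### B. A weak sensor

Take s = 1/p. All assumptions of [1] hold, and exhaustive search succeeds at constant SNR. Under ETH, efficient estimators need an SNR of order at least p².

On ℱ_s this lower bound is nearly tight. The last output equals ±sτ plus noise, so by a union bound its sign gives every label with high probability once s²ρ ≥ C log p.

## VIII. Conclusions

For noiseless JLMs with a fixed number of submodels and a fixed deficiency, each missing sensor costs exactly one unit of input redundancy if identification is to remain polynomial, assuming NP ≠ RP. The SCS guarantee lies on this boundary. Under ETH, the worst-case breakdown threshold of any efficient estimator must also grow as the inverse square of the smallest singular value of A(Θ).

The lower bounds concern designed inputs of growing dimension. They say nothing about typical random inputs. Proposition 1 restricts only rank-based algorithms, and it remains open whether other methods are polynomial for all κ > r when r grows. We also do not know whether the factor p² in the SCS guarantee is necessary.

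## References

[1] L. Li, W. Dong, Y. Ji and L. Tong, "Spectral clustering on subspace for parameter estimation of jump linear models," arXiv:1307.0326, 2013.

[2] J. Costeira and T. Kanade, "A multibody factorization method for independently moving objects," *Int. J. Comput. Vis.*, 1998.

[3] F. Lauer, "On the complexity of switching linear regression," *Automatica*, 2016; arXiv:1510.06920.

[4] X. Yi, C. Caramanis and S. Sanghavi, "Alternating minimization for mixed linear regression," *ICML*, 2014.

[5] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *COLT*, 2013.

[6] R. Vidal, S. Soatto, Y. Ma and S. Sastry, "An algebraic geometric approach to the identification of a class of linear hybrid systems," *IEEE CDC*, 2003.

[7] L. Bako, "Identification of switched linear systems via sparse optimization," *Automatica*, 2011.

[8] B. Mu, T. Chen, C. Cheng and E.-W. Bai, "Persistence of excitation for identifying switched linear systems," *Automatica*, 2022.

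[9] K. Bérczi and T. Schwarcz, "Complexity of packing common bases in matroids," *Math. Program.*, 2021; arXiv:1903.03579.

[10] R. Bixby and W. Cunningham, "Matroid optimization and algorithms," in *Handbook of Combinatorics*, 1995.

[11] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," *SIAM J. Comput.*, 2011.

[12] M. Grötschel, L. Lovász and A. Schrijver, "The ellipsoid method and its consequences in combinatorial optimization," *Combinatorica*, 1981.

[13] L. Valiant and V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, 1986.

[14] C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi, "The complexity of Unique k-SAT: An isolation lemma for k-CNFs," *J. Comput. Syst. Sci.*, 2008.

[15] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

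## Appendix

### A. Proof of Theorem 1

**Lemma 3.** *Unless NP = RP, no randomized polynomial-time algorithm solves every uniquely solvable formula. Under ETH, there is δ > 0 such that none does so in time O(2^{δm}).*

*Proof:* We encode a circuit of NAND gates, writing the two values as 0 and 1. Introduce a reference variable o. After exchanging values if necessary, o = 1. For each gate w = NAND(x, y), introduce variables u, w̄, f and the clauses

$$(x,y,u,w),\qquad (w,w,\bar w,\bar w),\qquad (u,\bar w,f,o).$$

They say that u + w = 2 − x − y, that w̄ = 1 − w, and that f = w − u. These equations force w = NAND(x, y) and determine u, w̄ and f. For the output gate add (o, o, w̄, w̄), which forces w = 1.

Replace each variable having more than five occurrences by one copy x_j per occurrence. Link consecutive copies by (x_j, x_j, x′_j, x′_j) and (x′_j, x′_j, x_{j+1}, x_{j+1}), with x′_j new. Every variable now occurs at most five times. The formula has size linear in the circuit, and its solutions up to exchange correspond bijectively to the satisfying inputs.

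The first claim follows from [13]: if uniquely satisfiable instances of SAT can be solved in randomized polynomial time, then NP = RP.

For the second claim we use two results.

- Under ETH, for some ε > 0, 3-SAT instances with n variables and at most one satisfying assignment cannot be decided in randomized time O(2^{εn}) [14].
- For every ε′ > 0, a 3-CNF can be rewritten, in time 2^{ε′n} poly(n), as a disjunction of at most 2^{ε′n} 3-CNFs on the same variables, each with O_{ε′}(n) clauses [15].

Each of these sparse instances has at most one satisfying assignment. Take ε′ = ε/3, encode each instance, run the supposed solver with a time limit, and check its answer. For small δ this contradicts [14]. ∎

We now prove the theorem for K = 2. Fix a uniquely solvable formula with solution g.

*The record comes from a JLM.* Let L_i be the sum of the B_v with g(v) = i. It is spanned by t₁, …, t_r and two position vectors from each clause. The inputs of these vectors form a basis of ℝ^p, so L_i is the graph of a matrix Θ_i. Its samples are nonzero and span it. Also L₁ + L₂ is the whole observation space, of dimension 2p − r. Thus B1 and B2 hold.

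*The model is identifiable.* Suppose graphs L′₁ and L′₂ cover the samples. For each v, one of them contains at least q/2 = r + 5 ≥ h + r samples of v, and hence contains B_v. Call its index g′(v). No graph contains three position vectors of a clause, so g′ is a solution. After exchanging indices, g′ = g. Then L_i ⊆ L′_i, and the dimensions are equal. This proves B4.

*The redundancy is at least r.* Suppose proper subspaces U_j of L_i cover its samples with excess less than r. Let g(v) = i. If no U_j contained B_v, each U_j ∩ B_v would contain at most dim(U_j ∩ B_v) samples of v. These intersections would then have excess at least q − (h + r) ≥ r, which is impossible.

So each such B_v lies in some U_j. They do not all lie in the same one, because they span L_i. Two of the U_j therefore contain t₁, …, t_r, and the excess is at least r. This contradiction proves B3.

*More submodels.* For each i = 3, …, K, add p new outputs. Let Θ_i copy the input to these outputs and be zero elsewhere. Give it the Kp + r inputs (1, j, …, j^{p−1}), 1 ≤ j ≤ Kp + r. They are in general position, so their redundancy exceeds r. The number of sensors and the rank of A(Θ) both become Kp − r.

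If K graphs cover the record, one contains p samples of submodel i and so equals L_i, for each i ≥ 3. These L_i contain none of the samples (1). The remaining two graphs must cover those samples, and the argument above applies.

Finally, N ≤ C_{K,r} p and p = 2m + r. From Θ₁ and Θ₂ we recover g by testing which graph contains each B_v. Lemma 3 gives both claims. ∎

### B. Proof of Theorem 2

*Correctness.* We show that the list always consists of the spaces L_I for the blocks I of a partition of the submodels. This holds initially. Let M = L_I. Then dim M > p exactly when |I| ≥ 2. By (2), the samples outside $M^*$ come from submodels in I and span M, so step 1 is possible.

Suppose step 3 finds λ(S) < k. Put U = ⟨S⟩ and U′ = ⟨S^c⟩. Lemma 2 gives Q = L_J, where J = {i : L_i ⊄ U}.

The k independent samples n′_j lie in U′, so they cannot all lie in U. Hence I ∩ J is nonempty. Likewise, some sample n_j lies outside U′. By Lemma 1 its submodel lies in U, so I ∖ J is nonempty.

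By (2), step 4 replaces L_I by L_{I∩J} and L_{I∖J}. The algorithm therefore ends after K − 1 splits, with the spaces L_i. Every space it uses is spanned by samples, so each step takes polynomial time.

*Success of one trial.* We have dim L_I ≥ |I|p − r. Each submodel in I thus contributes between p − r ≥ p/2 and p elements to ℬ. Let X be the set of all samples of some ⌊|I|/2⌋ submodels in I. Then λ(X) ≤ r, and the fraction α of ℬ lying in X satisfies 1/5 ≤ α ≤ 2/3.

Call a pair *mixed* if exactly one of its members is in X. Score a mixed pair +1 if that member is n_j, and −1 otherwise. Let Σ be the total score. Moving k − Σ samples makes X feasible in step 3, so the minimum is at most r + k − Σ. The trial succeeds whenever Σ > r.

Suppose first that k = κ ≥ 4(r + 2). The number μ of mixed pairs has mean at least 2α(1 − α)k ≥ 8k/25. Since μ ≤ k, it follows that Pr(μ ≥ k/4) ≥ 1/11. Given the unordered pairs, Σ is a sum of μ independent signs. If μ ≥ k/4, choose ν ∈ {r + 1, r + 2} with the parity of μ. The standard entropy bound for binomial coefficients gives

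$$\Pr(\Sigma=\nu\mid\mu)=2^{-\mu}\binom{\mu}{(\mu+\nu)/2}\ge\frac{e^{-\nu^2/\mu}}{\mu+1}.$$

A trial therefore succeeds with probability at least e^{−4(r+2)²/κ}/(11(κ + 1)).

Otherwise κ < 4(r + 2) and k = r + 1. Both ℬ ∩ X and ℬ ∖ X have at least p − r ≥ k elements. For n ≥ k we have n(n − 1)⋯(n − k + 1) ≥ (n/e)^k. Hence all pairs score +1 with probability at least

$$\big(\alpha(1-\alpha)/e^2\big)^k\ge 47^{-(r+1)} .$$

In this case r = O(1 + r²/κ).

In both cases, a split takes O(κ)·2^{O(r²/κ)} trials in expectation. ∎

### C. Proof of Proposition 1

Take Θ₁ = 0 and Θ₂ = [I_{p−r} 0], so that dim(L₁ ∩ L₂) = r. Give each submodel p + κ generic rational inputs, and order the samples uniformly at random. The model lies in 𝒞(2, r, κ).

A set S with a samples from the first submodel and b from the second has rank

$$\min\{\min(a,p)+\min(b,p),\ 2p-r\}.$$

This equals the default value min(|S|, 2p − r) unless a > p and b < p − r, or the reverse. In those cases the two counts in S^c differ by at least ν = max(r, |S^c| − 2κ). For fixed S, Hoeffding's inequality for sampling without replacement bounds the probability of this by

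$$2\exp\!\Big(-\frac{\nu^2}{2(\nu+2\kappa)}\Big)\le 2e^{-r^2/(6\kappa)} .$$

Fix the random bits of an algorithm making at most T queries, and run it with the default answers. Its queries and output are then fixed. Its probability of success on the actual record is at most

$$2Te^{-r^2/(6\kappa)}+2\Big/\binom{N}{N/2}.$$

Since N ≥ 12, the last term is below 1/6. The bound on T follows. ∎

### D. Proof of Theorem 3

*Properties F1–F3.* Here q = 12. Each submodel has 2m positions and hence between 2m/5 and 2m variables. So N_i ≥ 24 and N_i is of order p.

The matrix Θ_i is block diagonal, with one scalar block ±s and one 2 × 2 block per clause. A clause block is one of six distinct matrices, determined by the chosen pair of columns of H. Direct computation shows that these have entries in ½ℤ and norm less than 3.

After permuting rows and columns, A(Θ) is block diagonal. Its clause blocks are invertible and come from a finite list. Its remaining block has rows (1, 1) and (−s, s), with singular values √2 and √2·s. This proves F2.

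Write D_i = T_iΦ_i. The columns of T_i are the input parts of t₁ and of the position vectors of submodel i. The first row of Φ_i is τ**1**ᵀ. Its other rows are the functions φ_a, each supported on the 12 samples of one variable and orthogonal to **1**. Both T_i and Φ_iΦ_iᵀ consist of invertible blocks from a finite list, apart from the entry τ²N_i, which lies in [c, C]. This proves F1.

The same factorization shows that Λ_i is **11**ᵀ/N_i plus a block diagonal projector with 12 × 12 blocks. Samples of different variables are therefore joined by weight 1/N_i. The degrees lie between (N_i − 12)/N_i ≥ 1/2 and 1 + √12 < 5. Let R be the diagonal degree matrix. For f orthogonal to **1**,

$$f^{\mathsf T}(R-|\Lambda_i|)f\ \ge\ \frac{N_i-12}{N_i}\|f\|^2\ \ge\ \frac1{10}f^{\mathsf T}Rf .$$

The Courant–Fischer theorem gives F3. Since Λ_i does not depend on τ or s, this also proves Remark 1.

For parts 1 and 3 we work on the event

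$$\|E\|\le\sigma\big(\sqrt N+2\sqrt{2p}\big)\le C/\sqrt\rho . \tag{3}$$

By the standard bound on the norm of a Gaussian matrix, it has probability at least 1 − e^{−p}.

*Part 1.* Fix a small absolute constant η. Search for a labeling and matrices with ‖Θ′_i‖ ≤ 3 such that ‖y_n − Θ′_i x_n‖ ≤ η for every sample labeled i. For large C₀, (3) gives 4‖E‖ ≤ η, so the true model is feasible.

Take any feasible choice and put G_i = [−Θ′_i  I]. Every noiseless sample z labeled i satisfies ‖G_i z‖ ≤ 2η. For each variable v, at least six samples share a label g′(v). Each u_a of that variable is a combination of h + 1 ≤ 6 of these samples, with coefficients bounded by an absolute constant. Hence

$$\|G_{g'(v)}u_a\|\le C\eta . \tag{4}$$

If w has zero input, then ‖G_i w‖ = ‖w‖. Any three position vectors of a clause have a combination with zero input, coefficient norm 1 and norm √3. For small η, (4) prevents them from sharing a value of g′. So g′ is a solution, and we may take g′ = g.

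Suppose a noiseless sample z = z_{v,j} of submodel 1 is labeled 2. Let z′ ∈ L₂ have the same input. Then z′ is t^{(2)} plus a bounded combination of at most ten position vectors of submodel 2. By (4),

$$\|z-z'\|=\|G_2(z-z')\|\le C\eta .$$

But z − z′ has the component φ₁(j)b₁ along the first position vector of v. This has norm at least √3/2, since φ₁(j) = j − 13/2. For small η we have a contradiction. By symmetry, all labels are correct.

Now apply least squares to each group. Let X_i be its observed input matrix and E_i its noise. Then

$$\hat\Theta_i-\Theta_i=[-\Theta_i\ \ I]\,E_iX_i^{+}.$$

By F1 and (3), this has spectral norm at most C/√ρ. Hence ℓ ≤ C/ρ.

*Part 2.* Suppose such an estimator exists, and take a large uniquely solvable formula. Let ℙ_s be the law of its noisy record. We can sample from ℙ₀ without knowing the solution, because t^{(1)} = t^{(2)} at s = 0.

The means of ℙ_s and ℙ₀ differ by Ns²τ² ≤ s² in squared norm. Therefore

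$$\mathbb E_0\big[(d\mathbb P_s/d\mathbb P_0)^2\big]\le e^{s^2/\sigma^2}=e^{ps^2\rho}\le e^{c_0p}.$$

Let 𝒢 be the event that the estimate has loss at most c₀ relative to the model in ℱ_s. By assumption ℙ_s(𝒢) ≥ 1/2. The Cauchy–Schwarz inequality gives ℙ₀(𝒢) ≥ e^{−c₀p}/4. Rounded Gaussian records can be generated in polynomial time to within total variation 2^{−p}, which is negligible here.

On 𝒢, we have ‖Θ̂₁ − Θ_i‖_F² ≤ c₀p for i = 1 or i = 2. Round each clause block of Θ̂₁ to the nearest of the six possible matrices. These are at least 1/2 apart, so a wrong block contributes at least 1/16 to the squared error. At most 16c₀p ≤ 48c₀m blocks are wrong.

Try every way of changing at most 48c₀m blocks, and test whether the resulting pairs of positions define a solution. Repeat the whole experiment O(e^{c₀p}) times. This solves the formula with probability at least 2/3 in time

$$e^{c_0p}\Big(2^{c_0p}+\sum_{j\le48c_0m}\binom mj6^j\Big)\operatorname{poly}(m).$$

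For small c₀ this is O(2^{δm}), which contradicts Lemma 3.

*Part 3.* By F1 and F2, the noiseless record has rank 2p and smallest singular value at least cs. By (3), for large C₀ the noisy record also has rank 2p, and the projectors onto the two row spaces differ in norm by at most γ = C/(s√ρ).

Taking entrywise absolute values does not increase Frobenius distance. So the SCS weight matrix changes by at most √N·γ in norm. By Cauchy–Schwarz, each degree also changes by at most √N·γ. By F3, the symmetric normalized Laplacian changes by at most C√N·γ.

Let Δ contain the first two generalized eigenvectors computed by SCS, orthonormal with respect to the degree matrix. By F3 and the Davis–Kahan theorem, Δ is within Frobenius distance C√N·γ of an orthogonal transform of its noiseless version. The rows of that version take two values, one for each submodel, at distance at least (5N)^{−1/2}.

The true partition thus has 2-means cost at most CNγ². Any other partition into two nonempty clusters mixes the submodels in one cluster, and costs at least

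$$\tfrac12\big((5N)^{-1/2}-C\sqrt N\gamma\big)^2 .$$

The true partition is the unique optimum once Nγ is below a small absolute constant. This holds when s²ρ ≥ C₀p² and C₀ is large. ∎
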